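\documentclass[onecolumn,12pt]{article}
\usepackage{amsmath,amssymb,fullpage,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\it Proof:~}}{\hfill$\diamondsuit$\medskip}
\setlist[enumerate]{label=(\alph*),leftmargin=.5in}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\K{\mathcal{K}}
\def\Adf{A_{\textnormal{df}}}
\def\Leb{\operatorname{Leb}}
\newcommand{\X}[1]{\boldsymbol{X_{#1}}}

\begin{document}

\title{Ergodicity analysis of unimolecular stochastic reaction networks with general stationary delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
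\maketitle

\begin{abstract}
Briat and Khammash proved that phase-type distributed delays do not affect the ergodicity of a unimolecular stochastic reaction network, and conjectured that the phase-type restriction can be removed. We study this question for unimolecular mass-action networks in which every species can be produced from the empty state, with delays driven by an arbitrary stationary environment. Ergodicity means that the law of the molecular counts, excluding pending products, converges to a limit that does not depend on the initial state. We show that such delays never destroy ergodicity and never change the stationary mean of an ergodic network. Conversely, constant, order-preserving and independent delays cannot create ergodicity, whatever their distributions. This proves the conjecture for constant and for independently drawn delays. The converse also holds for arbitrarily correlated delays with tails $o(1/t)$, and this condition is sharp. An explicit, suitably scaled delay with tail $O(1/t)$ makes the network ergodic whenever the matrix obtained by discarding the delayed products is Hurwitz stable, and no stationary delay does so otherwise. The main tool is an integral test, which is necessary and sufficient for a class of marginally stable networks with nested delays. For independent delays we also characterize exponential ergodicity, and find the exact order of convergence for power-law tails.
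\end{abstract}

\section{Introduction}

Transcription, maturation and transport take time, and models of biochemical networks often account for this by releasing the products of a reaction some time after it has fired \cite{Bratsun,Anderson}. The molecular counts are then no longer Markovian. Their ergodicity cannot be decided by the finite-dimensional Foster--Lyapunov conditions available for ordinary networks \cite{Gupta}.

Without delays, unimolecular networks are well understood. Their behavior is governed by a Metzler matrix $\Adf$; see \cite{Gupta} and the recent works \cite{Xu,Wu}. Briat and Khammash \cite{BK} treated delays that are drawn independently at each firing from a phase-type distribution. Such a delay can be realized by finitely many additional species. Their main theorem \cite[Section 5.2]{BK} states that an open irreducible unimolecular network with these delays is exponentially ergodic if and only if $\Adf$ is Hurwitz stable, that is, if and only if the delay-free network is exponentially ergodic. The method does not cover a constant delay. They conjectured \cite[Section 8]{BK} that the delayed and delay-free networks are simultaneously ergodic for all constant delays, deterministic or stochastic, and all time-varying stochastic delays.

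Two other bodies of work bear on this question. The stability of deterministic linear positive systems is insensitive to large classes of delays \cite{Haddad,Feyz}. Also, a unimolecular network with independent delays is an age-dependent branching process with immigration, for which the existence of a limit law in the subcritical case with finite mean lifetimes is classical \cite{Jagers,Kaplan}; see also \cite{Iksanov}. We claim no novelty for that case. To our knowledge, no earlier result decides the question for delays that are correlated in time, as they are when they depend on a fluctuating cellular environment.

We consider here delays driven by an arbitrary stationary environment, for networks in which every species can be produced from the empty state. Write $\Adf=A_0+A_1$, where $A_1$ collects the delayed products. There are three cases. If $\Adf$ is Hurwitz stable, the network is ergodic for all stationary delays. If $A_0$ is not Hurwitz stable, it is ergodic for none. In the remaining case the answer depends on the delays. The counts diverge if the delays are constant, order-preserving or independent, with no moment assumption, and also if their tails are $o(1/t)$, with no assumption on their correlations. Yet there is a stationary delay with tail $O(1/t)$ for which the network is ergodic.

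The conjecture is therefore true when time-varying delays are drawn independently, as they are in \cite{BK}. It is false when they may be correlated, and tails of order $1/t$ mark the boundary. For independent delays we also show that the exponential ergodicity obtained in \cite{BK} persists exactly when the delays have exponential tails.

The proofs use the classical decomposition of a branching process with immigration into independent families, and the backward construction of a stationary solution due to Loynes \cite{Loynes}. The main new step is an integral test for divergence, obtained by comparing survival probabilities with the solution of a scalar Riccati equation. The integral resembles those in Shepp's covering theorem \cite{Shepp} and in the recurrence criterion for infinite-server queues \cite{Popov}, although we do not use these results.\\

\noindent\textbf{Outline.} Section \ref{sec:prelim} defines the networks and the delays, and Section \ref{sec:branching} gives their branching representation. The integral test and the equivalence theorem are proved in Section \ref{sec:erg}. Section \ref{sec:rates} deals with convergence rates and Section \ref{sec:stab} with stabilization by delays. Section \ref{sec:conc} concludes.\\

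\noindent\textbf{Notations.} Inequalities between vectors are entrywise, and $e_1,\ldots,e_d$ is the standard basis of $\R^d$. We write $|\cdot|$ for the $1$-norm and its induced matrix norm, $\|\cdot\|$ for the total variation distance, and $\Leb$ for Lebesgue measure. For $w\in[0,1]^d$ and $a\in\Z^d_{\ge0}$, we set $(1-w)^a=\prod_i(1-w_i)^{a_i}$. A Metzler matrix has nonnegative off-diagonal entries, and a Hurwitz stable matrix has its spectrum in the open left half-plane. By the Perron--Frobenius theorem, a Metzler matrix $A$ that is not Hurwitz stable satisfies $v^TA\ge0$ for some nonzero $v\ge0$.

\section{Preliminaries on stochastic reaction networks}\label{sec:prelim}

\subsection{Unimolecular reaction networks with delays}

We consider species $\X{1},\ldots,\X{d}$ and finitely many reactions with rates $r_k>0$. Their indices are partitioned into sets $\K_0,\K_1,\ldots,\K_d$. A reaction $k\in\K_0$ has no reactant and has propensity $r_k$. For $i\ge1$, a reaction $k\in\K_i$ has reactant $\X{i}$ and propensity $r_kx_i$.

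When reaction $k$ fires, its reactant (if any) is removed, the products $a_k\in\Z^d_{\ge0}$ are added at once, and the products $g_k\in\Z^d_{\ge0}$ are added after a delay. Until then the latter are \emph{pending}: they do not react and are not counted in the state $X(t)$. Placing a catalyst in $a_k$ or in $g_k$ gives the non-absorbing or the absorbing realization of \cite{BK}. Define
\begin{equation}
A_0e_i=\sum_{k\in\K_i}r_k(a_k-e_i),\qquad A_1e_i=\sum_{k\in\K_i}r_kg_k,\qquad \Adf=A_0+A_1,
\end{equation}
together with $b=\sum_{k\in\K_0}r_k(a_k+g_k)$ and $\lambda=\sum_{k\in\K_0}r_k$. The matrices $A_0$ and $\Adf$ are Metzler, and $A_1\ge0$. The \emph{delay-free network} is the one in which all delays are zero. The following assumption is in force throughout.

\begin{assumption}\label{hyp}
Every species can be produced by a finite sequence of reactions starting from the empty state.
\end{assumption}

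It holds in particular when the delay-free network is irreducible on $\Z^d_{\ge0}$.

\subsection{Types of delays}

\begin{define}[Stationary delays]
An environment is a probability space $\Omega$ with a measurable, measure-preserving flow $(\theta_t)_{t\in\R}$. Stationary delays are given by measurable maps $\hat\tau_k:\Omega\times[0,1]\to[0,\infty)$. A firing of reaction $k$ at time $t$ receives the delay
\[
\tau_k(t,U):=\hat\tau_k(\theta_t\omega,U),
\]
where $U$ is a uniform variable drawn afresh at each firing. The environment $\omega$ is independent of all other randomness.
\end{define}

The flow need not be ergodic. We set $\tau_k=0$ when $g_k=0$, and write $\bar F_k(t)=\P(\tau_k(0,U)>t)$ for the tail of the $k$-th delay. Probability and expectation given the environment are denoted by $\P_\omega$ and $\E_\omega$. Four special cases will be used.\\

\noindent\textbf{Independent delays.} The maps $\hat\tau_k$ do not depend on $\omega$. Each firing draws its own delay from an arbitrary distribution on $[0,\infty)$. Phase-type distributions give the model of \cite{BK}.\\

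\noindent\textbf{Order-preserving delays.} The delay $\tau_k(t)$ does not depend on $U$, and $t+\tau_k(t)$ is nondecreasing in $t$. The delay line is first-in-first-out.\\

\noindent\textbf{Constant delays.} The flow is the identity and the delays depend only on $\omega$. They are deterministic, or are drawn once and then kept fixed. Constant delays are order-preserving.\\

\noindent\textbf{Nested delays.} All reactions with $g_k\ne0$ share one delay $\tau(t)$, which does not depend on $U$ and satisfies
\begin{equation}\label{eq:nested}
s\le t<s+\tau(s)\quad\Longrightarrow\quad t+\tau(t)\le s+\tau(s).
\end{equation}
The delay line is last-in-first-out.

\subsection{Ergodicity of delayed reaction networks}

Let $p_x(t)$ be the law of $X(t)$ when $X(0)=x$ and nothing is initially pending. We apply \cite[Definition 1]{BK} to these laws.

\begin{define}\label{def:erg}
The network is ergodic if there is a probability distribution $\pi$ on $\Z^d_{\ge0}$ such that $\|p_x(t)-\pi\|\to0$ for every $x\in\Z^d_{\ge0}$. It is exponentially ergodic if $\|p_x(t)-\pi\|\le C_xe^{-\varepsilon t}$ for some $\varepsilon>0$ and constants $C_x$.
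\end{define}

\begin{remark}
A hypothesis such as Assumption \ref{hyp} is needed. The closed network $\X{1}\rightleftarrows\X{2}$ conserves mass, so it is not ergodic in this sense. With independent delays of infinite mean, the renewal theorem shows that each molecule is pending with probability tending to one. Then $X(t)\to0$ in probability from every initial state.
\end{remark}

\section{Branching representation of delayed reaction networks}\label{sec:branching}

\subsection{Construction of the families}

Adding undelayed reactions $\X{i}\to\X{i}$ changes neither the law of $X$ nor the matrices above. We may thus assume that $\sum_{k\in\K_i}r_k=r>0$ for all $i\ge1$.

Give each molecule of species $\X{i}$ three independent marks: an exponential lifetime $\ell$ of rate $r$, a reaction $k\in\K_i$ chosen with probability $r_k/r$, and a uniform variable $U$. A molecule born at time $s$ is \emph{present} during $[s,s+\ell)$ and dies at $t=s+\ell$. Its children $a_k$ are born at time $t$, and its children $g_k$ at time $t+\tau_k(t,U)$. We count a molecule among its own descendants.

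A \emph{family} starts with a firing of a reaction $k\in\K_0$, chosen with probability $r_k/\lambda$ and carrying its own uniform variable. It consists of the products of this firing, which form generation $0$, and all their descendants. Families start at the points of a Poisson process of rate $\lambda$ on $\R$. This process, the marks and the environment are mutually independent.

Since lifetimes are memoryless, $X(t)$ is obtained by counting the molecules present at time $t$ that descend from the initial molecules or belong to a family started in $(0,t]$. Delays only postpone births, and offspring numbers are bounded. Comparison with a linear pure birth process therefore shows that, for this process, the number of births in a bounded interval has a finite mean, uniformly in $\omega$.

The genealogy does not depend on the delays. Its mean offspring matrix is
\[
M=I+\Adf/r\ge0,
\]
and the mean composition of generation $n$ of a family is $M^nb/\lambda$.

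\subsection{The stationary process}

Let $X^*(t)$ count the molecules present at time $t$ in all families, including those started at negative times. This process is stationary, but its entries may be infinite. Let $w_i(s)$ be the $\P_\omega$-probability that a molecule of $\X{i}$ born at time $s$ has a descendant present at time $0$. In particular $w(s)=0$ for $s>0$.

\begin{lemma}\label{lem:loynes}
The following statements hold for all stationary delays.
\begin{enumerate}
\item If $|X^*(0)|<\infty$ almost surely and $\E[w(-t)]\to0$ as $t\to\infty$, then $\P(X(t)\ne X^*(t))\to0$ for every initial state. The network is ergodic and $\pi$ is the law of $X^*(0)$.
\item For every initial state and every $n$,
\[
\liminf_{t\to\infty}\P(|X(t)|>n)\ge\P(|X^*(0)|=\infty).
\]
The network is not ergodic if the right-hand side is positive.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X^0(t)\le X(t)$ be the contribution of the families started in $(0,t]$. By stationarity, $(X^0(t),X^*(t))$ has the law of $(X^{[t]},X^*(0))$, where $X^{[t]}$ counts the molecules present at time $0$ in the families started in $(-t,0]$. The integer vector $X^{[t]}$ increases to $X^*(0)$, which proves (b). Under the hypotheses of (a), it also gives $\P(X^0(t)\ne X^*(t))\to0$. Finally, $\P(X(t)\ne X^0(t))\le x^T\E[w(-t)]\to0$.
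\end{proof}

In case (a), if the flow is ergodic then so is $X^*$, because the shift of a marked Poisson process is mixing. Time averages of bounded functions of $X$ then converge in probability to their means under $\pi$.

We also need a form of Little's law. Fix all the marks of a family, and one of its molecules. If the family starts at time $s$, that molecule is born at time $s+\Delta(\theta_s\omega)$ for some measurable $\Delta:\Omega\to[0,\infty)$. For every Borel set $B$ and every flow-invariant event $G$,
\begin{equation}\label{eq:transport}
\int_\R\P\big(G,\ s+\Delta(\theta_s\omega)\in B\big)\,ds=\int_\R\P\big(G,\ s+\Delta(\omega)\in B\big)\,ds=\P(G)\Leb(B).
\end{equation}
The first equality follows from invariance and the second from Fubini's theorem.

\section{Ergodicity analysis of reaction networks with stationary delays}\label{sec:erg}

\subsection{Stable networks}

\begin{proposition}\label{prop:stable}
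If $\Adf$ is Hurwitz stable, then the network is ergodic for all stationary delays. Moreover, $\pi$ has mean $-\Adf^{-1}b$, and $\E[X(t)]$ converges to this value.
\end{proposition}
\begin{proof}
The spectral radius of $M\ge0$ is an eigenvalue of $I+\Adf/r$, so it is less than one. A molecule with lifetime $\ell$ is present at time $0$ exactly when it is born in $(-\ell,0]$. Apply \eqref{eq:transport} to this interval, sum over the molecules of the family, and average over the marks. This gives
\[
\E[X^*(0)]=\frac1r\sum_{n\ge0}M^nb=-\Adf^{-1}b,
\]
so $X^*(0)$ is finite almost surely.

The total number of descendants of a molecule is integrable, and each of them dies at a finite time. By dominated convergence, the mean number of descendants present at time $t$ of a molecule born at time $0$ tends to zero. Hence $\E[w(-t)]\to0$ by stationarity, and Lemma \ref{lem:loynes} applies. The initial molecules do not contribute to the limit of $\E[X(t)]$, and $\E[X^0(t)]$ increases to $\E[X^*(0)]$.
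\end{proof}

\subsection{An integral test for divergence}

For $s\le0$ and $T\ge0$, define the random quantities
\begin{equation}
\beta_k(s)=\P_\omega(s+\tau_k(s,U)>0),\qquad \beta(s)=\max_{k\notin\K_0}\beta_k(s),\qquad \Lambda(T)=\int_{-T}^0\beta(s)\,ds.
\end{equation}
Thus $\Lambda(T)$ measures the part of $[-T,0]$ during which a first-order reaction can send its products beyond time $0$. Note that $\E[\beta_k(-t)]=\bar F_k(t)$.

We describe the network by a nonzero vector $v\ge0$ and a scalar $\gamma\ge0$ such that
\begin{equation}\label{eq:v}
v^T\Adf\ge0,\qquad v^TA_0\ge-\gamma v^T.
\end{equation}
Such a pair exists whenever $\Adf$ is not Hurwitz stable, since the second inequality holds as soon as $A_0+\gamma I\ge0$.

\begin{theorem}[Integral test]\label{th:test}
Assume \eqref{eq:v} and consider any stationary delays. Almost surely on the event
\begin{equation}\label{eq:test}
\int_0^\infty e^{-\gamma\Lambda(T)}\,dT=\infty,
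\end{equation}
infinitely many families have a molecule present at time $0$. In particular, the network is not ergodic if this event has positive probability.
\end{theorem}
\begin{proof}
Normalize $v$ so that $\max_iv_i=1$. Let $N=\max_k|a_k+g_k|\ge1$ and $C=rN^2/\min\{v_i:v_i>0\}$. In the first three steps, $\omega$ is fixed.

\emph{Step 1: the survival equation.} Conditioning on the marks of the first molecule shows that $w=\Phi w$ on $(-\infty,0]$, where
\begin{equation}\label{eq:Phi}
(\Phi w)_i(s)=e^{rs}+\int_s^0e^{-r(t-s)}\sum_{k\in\K_i}r_k\,Q_k[w](t)\,dt
\end{equation}
and
\[
Q_k[w](t)=1-(1-w(t))^{a_k}\int_0^1\big(1-w(t+\tau_k(t,u))\big)^{g_k}du.
\]

\emph{Step 2: a subsolution.} Define $\phi:(-\infty,0]\to(0,1]$ by
\[
\phi(-T)=\frac{e^{-\gamma\Lambda(T)}}{1+C\int_0^Te^{-\gamma\Lambda(S)}dS}.
\]
This function is nondecreasing and locally absolutely continuous, with $\phi(0)=1$. It satisfies
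\begin{equation}\label{eq:riccati}
\phi'=\gamma\beta\phi+C\phi^2\ \text{ a.e.},\qquad \int_{-T}^0\phi(s)\,ds=\frac1C\log\Big(1+C\int_0^Te^{-\gamma\Lambda(S)}dS\Big).
\end{equation}
Set $z(s)=\phi(s)v$ for $s\le0$ and $z(s)=0$ for $s>0$. We claim that $z\le\Phi z$ on $(-\infty,0]$. This is clear for the entries with $v_i=0$, so let $v_i>0$ and $k\in\K_i$.

Whenever $t+\tau_k(t,u)\le0$, monotonicity gives $z(t+\tau_k(t,u))\ge\phi(t)v$. The set of such $u$ has measure at least $1-\beta(t)$. For the other values of $u$ we discard the delayed products. The inequality $1-\prod_j(1-y_j)\ge\sum_jy_j-(\sum_jy_j)^2$, valid for $y_j\in[0,1]$, now yields
\[
Q_k[z]\ge\phi\,v^T\big(a_k+(1-\beta)g_k\big)-N^2\phi^2.
\]
Since $A_0+(1-\beta)A_1=(1-\beta)\Adf+\beta A_0$, we obtain from \eqref{eq:v} and \eqref{eq:riccati}
\begin{align*}
\sum_{k\in\K_i}r_kQ_k[z]&\ge\phi\Big(rv_i+v^T\big((1-\beta)\Adf+\beta A_0\big)e_i\Big)-rN^2\phi^2\\
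&\ge v_i\big(r\phi-\gamma\beta\phi-C\phi^2\big)=v_i(r\phi-\phi').
\end{align*}
Substitution in \eqref{eq:Phi} gives $(\Phi z)_i(s)\ge e^{rs}+v_i(\phi(s)-e^{rs})\ge z_i(s)$, as claimed.

\emph{Step 3: comparison.} Let $\delta(s)=\sup_{t\ge s}\max_i(z_i(t)-w_i(t))^+\le1$. For numbers in $[0,1]$ we have $\prod_j(1-y_j)-\prod_j(1-y'_j)\le\sum_j(y'_j-y_j)^+$. Hence $Q_k[z](t)-Q_k[w](t)\le N\delta(t)$. From $z-w\le\Phi z-\Phi w$ we get $\delta(s)\le rN\int_s^0\delta(t)\,dt$. Gronwall's inequality gives $\delta=0$, that is,
\begin{equation}\label{eq:lower}
w(s)\ge\phi(s)v\qquad\text{for all }s\le0.
\end{equation}

\emph{Step 4: counting the families.} Fix $i$ with $v_i=1$. By Assumption \ref{hyp}, a family contains a molecule of $\X{i}$ with some probability $\alpha>0$. In that case, select the first one in breadth-first order. The selection and the birth time of this molecule depend only on $\omega$ and on the marks of earlier generations. Its descendants therefore have their usual law.

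Let $\mu_\omega(B)$ be the $\P_\omega$-mean number of selected molecules born in $B$. Given $\omega$, the number of selected molecules having a descendant present at time $0$ is Poisson with mean $\int w_i\,d\mu_\omega$. It suffices to show that this mean is infinite.

Let $f(\omega)=\mu_\omega((-1,0])$, so that $f(\theta_t\omega)=\mu_\omega((t-1,t])$. By \eqref{eq:transport}, $\E[f\mathbf 1_G]=\lambda\alpha\P(G)$ for every invariant event $G$. Birkhoff's ergodic theorem thus gives, almost surely,
\begin{equation}\label{eq:birkhoff}
\liminf_{T\to\infty}\frac{\mu_\omega((-T-1,0])}{T}\ge\lim_{T\to\infty}\frac1T\int_{-T}^0f(\theta_t\omega)\,dt=\lambda\alpha>0.
\end{equation}
On the event \eqref{eq:test} we have $\phi(-T)\to0$, so $\phi(-S)=\int_S^\infty\phi'(-T)\,dT$. Fubini's theorem, \eqref{eq:lower} and \eqref{eq:riccati} give
\[
\int w_i\,d\mu_\omega\ge\int_0^\infty\mu_\omega((-T,0])\,\phi'(-T)\,dT,\qquad
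\int_0^\infty T\phi'(-T)\,dT=\int_{-\infty}^0\phi(s)\,ds=\infty.
\]
By \eqref{eq:birkhoff}, $\int w_i\,d\mu_\omega=\infty$. The last assertion follows from Lemma \ref{lem:loynes}.
\end{proof}

The test can be checked from the marginal distributions alone. Define
\begin{equation}
\kappa=\liminf_{T\to\infty}\frac1{\log T}\sum_{k\notin\K_0}\int_0^T\bar F_k(t)\,dt.
\end{equation}

\begin{corollary}\label{cor:kappa}
If \eqref{eq:v} holds, $\kappa$ is finite and $\gamma\kappa<1$, then the network is not ergodic.
\end{corollary}
\begin{proof}
Since $\Lambda$ is nondecreasing,
\begin{equation}\label{eq:crude}
\int_0^Te^{-\gamma\Lambda(S)}dS\ge T^{1-\gamma\Lambda(T)/\log T},\qquad T>1.
\end{equation}
By Fatou's lemma, $\liminf_T\gamma\Lambda(T)/\log T$ has mean at most $\gamma\kappa<1$. It is therefore less than one with positive probability, and \eqref{eq:test} holds on that event.
\end{proof}

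\subsection{Equivalence with the delay-free network}

Combining the two directions gives our first main result.

\begin{theorem}\label{th:main}
Consider a unimolecular network satisfying Assumption \ref{hyp}, with stationary delays. Suppose that one of the following conditions holds:
\begin{enumerate}[label=(\roman*)]
\item the delays are independent, with arbitrary distributions;
\item for each first-order reaction $k$, the delay is order-preserving (for instance, constant) or satisfies $t\bar F_k(t)\to0$ (for instance, has a finite mean).
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}
\item The delayed network is ergodic.
\item $\Adf$ is Hurwitz stable.
\item The delay-free network is ergodic.
\end{enumerate}
When they hold, the stationary mean is $-\Adf^{-1}b$. When they fail, $|X(t)|\to\infty$ in probability from every initial state.
\end{theorem}
\begin{proof}
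By Proposition \ref{prop:stable}, (b) implies (a), (c) and the formula for the mean. Suppose that (b) fails, and choose $(v,\gamma)$ satisfying \eqref{eq:v}. For the delay-free network $\Lambda=0$, so (c) fails by Theorem \ref{th:test}. By Lemma \ref{lem:loynes}, it remains to show that $|X^*(0)|=\infty$ almost surely for the delayed network.

Assume (i). Let $V\subset[0,\infty)$ be the set of times at which a family started at time $0$ has a molecule present. The number of families with a molecule present at time $0$ is Poisson with mean $\lambda\E[\Leb(V)]$. Let $V_0$ be the corresponding set for the same marks and zero delays. Theorem \ref{th:test}, applied to the delay-free network, shows that $\E[\Leb(V_0)]=\infty$.

Let $h$ be the supremum, over the molecules of the family, of the sum of the lifetimes of the molecule and its ancestors. Then $V_0\subset[0,h]$. In the delayed network, a molecule and its ancestors are present during disjoint intervals. Hence $\Leb(V)\ge h\ge\Leb(V_0)$, and the Poisson mean is infinite.

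Assume (ii). We have $\Lambda\le\sum_{k\notin\K_0}\Lambda_k$, where $\Lambda_k(T)=\int_{-T}^0\beta_k(s)\,ds$. If $\tau_k$ is order-preserving and $\tau_k(-S)\le S$, then $\beta_k$ vanishes on $(-\infty,-S]$. Thus $\P(\Lambda_k(\infty)>S)\le\bar F_k(S)\to0$, and $\Lambda_k$ is almost surely bounded. If instead $t\bar F_k(t)\to0$, then $\E[\Lambda_k(T)]=\int_0^T\bar F_k(t)\,dt=o(\log T)$.

It follows that $\Lambda(T)/\log T\to0$ in probability, and hence almost surely along a subsequence. By \eqref{eq:crude}, the event \eqref{eq:test} has probability one, and Theorem \ref{th:test} completes the proof.
\end{proof}

Under Assumption \ref{hyp}, this proves the conjecture of \cite{BK} for deterministic constant delays, stochastic constant delays and independently drawn delays. It also covers correlated delays with finite means, without any mixing assumption. In all these cases, ergodicity is decided by the same matrix condition as for phase-type delays.

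\section{Convergence rates for independent delays}\label{sec:rates}

The theorem of \cite{BK} concerns exponential ergodicity. Unlike ergodicity, this property depends on the delay distributions. Let $\bar F=\max_k\bar F_k$.

\begin{theorem}\label{th:rates}
Under Assumption \ref{hyp} and with independent delays, the network is exponentially ergodic if and only if $\Adf$ is Hurwitz stable and $\bar F$ decays exponentially. Moreover, if $\Adf$ is Hurwitz stable, then:
\begin{enumerate}
\item There is $c>0$ such that $\|p_0(t)-\pi\|\ge c\bar F(t)$ for all $t\ge0$.
\item If $0<\bar F(t)\le D\bar F(2t)$ for some $D$ and all $t\ge0$, then there is $C$ such that $\|p_x(t)-\pi\|\le C(1+|x|)\bar F(t)$ for all $x$ and $t\ge0$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem \ref{th:main}, we may assume that $\Adf$ is Hurwitz stable. Below, $C$ denotes constants that do not depend on $n$, $x$ or $t$.

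\emph{Lower bound.} With $V$ as in the previous proof,
\[
p_0(t)(\{0\})=e^{-\lambda\E[\Leb(V\cap[0,t])]},\qquad \pi(\{0\})=e^{-\lambda\E[\Leb(V)]}\ge e^{-\E|X^*(0)|}>0.
\]
Hence $\|p_0(t)-\pi\|\ge\lambda\pi(\{0\})\E[\Leb(V\cap(t,\infty))]$. Let $g_k\ne0$. By Assumption \ref{hyp}, a family contains a delayed product of reaction $k$ with probability $\alpha_k>0$. Given the genealogy, the first such product in breadth-first order is born after time $t$ with probability at least $\bar F_k(t)$. Its lifetime is independent of its birth time. The last expectation is therefore at least $\alpha_k\bar F_k(t)/r$. This proves (a), and with it the necessity of exponential tails.

\emph{Upper bound.} Choose $\varrho\in(0,1)$ with $|M^n|\le C\varrho^n$. Let $S_n$ be the sum of $n+1$ variables with tail $\bar F$ and $n+1$ exponential variables of rate $r$, all independent. Put
\[
H(t)=\sum_{n\ge0}\varrho^n\P(S_n>t).
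\]
Given the genealogy, the death time of a molecule of generation $n$, measured from the start of its family, is stochastically smaller than $S_n$. The same holds for descendants of the initial molecules, so the mean number of these present at time $t$ is at most $C|x|H(t)$.

A molecule with birth time $\Delta$ and independent exponential lifetime $\ell$ satisfies
\[
\E\big[\Leb\big([\Delta,\Delta+\ell)\cap(t,\infty)\big)\big]=\P(\Delta+\ell>t)/r.
\]
The families started before time $0$ therefore contribute at most $CH(t)$ to $\E|X^*(t)|$. Consequently,
\[
\|p_x(t)-\pi\|\le\P(X(t)\ne X^*(t))\le C(1+|x|)H(t).
\]
If $\bar F$ decays exponentially, then $\varrho\,\E[e^{\varepsilon S_0}]<1$ for small $\varepsilon>0$. Markov's inequality gives $H(t)\le Ce^{-\varepsilon t}$.

Under the hypothesis of (b), let $\nu=\log_2D$. Then $\bar F(t/y)\le Dy^\nu\bar F(t)$ for all $y\ge1$. In particular $\bar F$ decays at most polynomially, so $e^{-rt}\le C\bar F(t)$. If $S_n>t$, one of its terms exceeds $t/(2n+2)$. Hence
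\[
\P(S_n>t)\le C(n+1)\bar F\big(t/(2n+2)\big)\le C(n+1)^{\nu+1}\bar F(t),
\]
and summing over $n$ proves (b).
\end{proof}

Phase-type distributions have exponential tails, so we recover the equivalence in \cite{BK} between exponential ergodicity of the delayed network and Hurwitz stability of $\Adf$. If $\bar F(t)$ is of order $t^{-a}$ for some $a>0$, a stable network started from the empty state converges at exactly that order.

\section{Stabilization of reaction networks by nested delays}\label{sec:stab}

We now show that the hypothesis on the delays in Theorem \ref{th:main} cannot be removed.

\subsection{Exactness of the integral test}

\begin{theorem}\label{th:nested}
Let Assumption \ref{hyp} hold, and suppose that $v^T\Adf=0$ and $v^TA_0=-\gamma v^T$ for some $v\in\R^d_{>0}$ and $\gamma>0$. With nested stationary delays, the network is ergodic if and only if
\[
\int_0^\infty e^{-\gamma\Lambda(T)}\,dT<\infty\quad\text{almost surely.}
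\]
\end{theorem}
\begin{proof}
Necessity follows from Theorem \ref{th:test}. For sufficiency, note that $A_1\ne0$, so $\beta(t)$ is the indicator of $t+\tau(t)>0$.

Fix $\omega$ and $s<0$. Consider the descendants of a molecule born at time $s$, or a family started at time $s$. Give each molecule of $\X{i}$ the weight $v_i$. For $t\in[s,0]$, let $\bar x(t)$ be the mean vector of molecules present. Let $y(t)$ be the mean weight of the molecules that are present, or are pending with release time at most $0$. A release does not change this weight, and a firing of $k\in\K_i$ changes it by $v^T(a_k+(1-\beta(t))g_k-e_i)$. Thus $y$ is absolutely continuous, and
\[
y'=v^T\big((1-\beta)\Adf+\beta A_0\big)\bar x=-\gamma\beta\,v^T\bar x\quad\text{a.e.}
\]
If $\beta(t)=1$, then by \eqref{eq:nested} every molecule pending at time $t$ has release time at least $t+\tau(t)>0$. At such times $y(t)=v^T\bar x(t)$. Therefore $y'=-\gamma\beta y$, and
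\[
v^T\bar x(0)=y(0)=y(s)e^{-\gamma\Lambda(-s)}.
\]
For a family we have $y(s)\le v^Tb/\lambda$. Integrating over its starting time gives
\[
\E_\omega[v^TX^*(0)]\le v^Tb\int_0^\infty e^{-\gamma\Lambda(T)}dT<\infty.
\]
For a single molecule we get $w_i(-T)\le v_ie^{-\gamma\Lambda(T)}/\min_jv_j$, which tends to zero almost surely. Bounded convergence and Lemma \ref{lem:loynes} complete the proof.
\end{proof}

\subsection{Construction of a dyadic delay}

Fix $L>0$. A \emph{gate} is an interval of the form $[s,s+L)$. A \emph{block} of level $1$ is a gate. A block of level $j\ge2$ is a gate followed by two consecutive blocks of level $j-1$. A block of level $j$ thus has length $(2^j-1)L$. Its first gate is called its \emph{head}, and is said to have level $j$.

We tile the line with such blocks in a stationary way, using the classical dyadic adding machine. Let $\xi$ be a $2$-adic integer with independent fair binary digits, and discard the null set $\xi\in\Z$. The map $\xi\mapsto\xi+1$ is measure-preserving and ergodic. Let $n(\xi)$ be the largest $j$ such that $2^{j-1}$ divides $\xi$. Then $\P(n(\xi)\ge j)=2^{1-j}$ and $\E[n(\xi)]=2$.

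The environment is the suspension flow of this map under the roof function $Ln(\xi)$, which is ergodic. In other words, time runs through consecutive intervals indexed by $\ldots,\xi-1,\xi,\xi+1,\ldots$, and the interval indexed by $\xi$ has length $Ln(\xi)$. We cut this interval into gates of levels $n(\xi),\ldots,2,1$, in that order.

If $n(\xi)\ge j$, the gate of level $j$ at $\xi$ heads a block that ends with the interval indexed by $\xi+2^{j-1}-1$. This follows by induction, since $n(\xi+2^{j-2})=j-1$ when $j\ge2$. The \emph{dyadic delay} is defined by
\begin{equation}
t+\tau^L(t)=\text{the right endpoint of the block whose head contains }t.
\end{equation}
It is nested, because two blocks are either disjoint or contained one in the other.

Let $J$ be the level of the gate containing $0$, and let $B_J\subset B_{J+1}\subset\cdots$ be the blocks containing $0$, indexed by their levels. Since $\xi$ has infinitely many digits of each kind, $B_{j-1}$ is infinitely often the first sub-block of $B_j$ and infinitely often the second. In particular, these blocks exhaust $\R$. Under the invariant measure of the flow, $\P(J=j)=2^{-j}$. As $\tau^L(0)<2^JL$, we obtain
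\begin{equation}\label{eq:tail}
\P(\tau^L(0)>t)\le\frac{2L}{t},\qquad
\int_0^T\P(\tau^L(0)>t)\,dt\le\sum_{j\ge1}\min(L,2^{-j}T)\le L\log_2\frac TL+2L
\end{equation}
for $t>0$ and $T\ge L$.

\subsection{Networks that can be stabilized}

Our second main result identifies the networks that some stationary delay makes ergodic.

\begin{theorem}\label{th:stab}
For a unimolecular network satisfying Assumption \ref{hyp}, the following are equivalent:
\begin{enumerate}
\item The network is ergodic for some stationary delays.
\item $A_0$ is Hurwitz stable.
\item For every sufficiently large $L$, the network is ergodic when all delayed reactions use $\tau^L$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (c) implies (a). If (b) fails, then $v^TA_0\ge0$ for some nonzero $v\ge0$. Since $A_1\ge0$, \eqref{eq:v} holds with $\gamma=0$, and (a) fails by Theorem \ref{th:test}.

Assume (b), and set
\[
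c=\sup_{t\ge0}|e^{A_0t}|,\qquad \rho=|A_1|\int_0^\infty|e^{A_0t}|\,dt,\qquad m=1+\rho,\qquad q=|e^{A_0L}|.
\]
For all large $L$ we have $2qm^2<1$. Fix such an $L$ and an environment $\omega$. All means below are taken under $\P_\omega$.

Consider a molecule of $\X{i}$ present at a time $s$ in a gate. The delayed products emitted in this gate are released at the end of the block that it heads. At a later time $t$ in the gate, the descendants present therefore have mean $e^{A_0(t-s)}e_i$. The mean number of delayed products that they emit in the gate is at most $\rho$.

\emph{Step 1: crossing a block.} Take a molecule present at the left endpoint of a block of level $j$. At the right endpoint, none of its descendants is pending. Let $m_j$ be the mean number present there, maximized over the initial species, and let $m_0=1$. The descendants that reach the end of the head without being delayed cross both sub-blocks. The delayed products of the head skip them. Hence
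\[
m_j\le qm_{j-1}^2+\rho,
\]
and $m_j\le m$ for all $j$ by induction.

\emph{Step 2: leaving a block.} Let $n_j$ be the supremum of the same mean when the molecule starts anywhere in the closure of the block, and let $n_0=1$. Distinguishing a start in the head from a start in a sub-block gives $n_j\le\max(cm^2+\rho,\,mn_{j-1})$. Thus $n_j\le C_1m^j$, where $C_1=cm^2+\rho$.

\emph{Step 3: reaching time $0$.} The delayed products emitted in the head of $B_j$ are released after time $0$, so they can be discarded. For $j>J$, passing from the left endpoint of $B_j$ to that of $B_{j-1}$ means crossing this head and at most one sub-block. This multiplies the mean by at most $qm$. A molecule present at the left endpoint of $B_j$ thus has on average at most $c(qm)^{j-J}$ descendants present at time $0$.

\emph{Step 4: summation.} Let $s<0$ belong to $B_j\setminus B_{j-1}$, with $j>J$. Either $s$ lies in the head of $B_j$, or it lies in the first sub-block of $B_j$ and $B_{j-1}$ is the second. In both cases, a molecule born at time $s$ has on average at most $C_1m^j$ descendants present at the left endpoint of $B_{j-1}$. Those pending at that time are released after time $0$. By Step 3, the mean number of its descendants present at time $0$ is at most
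\begin{equation}\label{eq:single}
C_1m^j\,c(qm)^{j-1-J}=C_2(qm^2)^j,
\end{equation}
where $C_2$ is finite and depends on $\omega$ only through $J$. In particular $w(-t)\to0$ for every $\omega$, so $\E[w(-t)]\to0$.

The bound \eqref{eq:single} also holds for a delayed product of a zeroth-order firing at time $s$. Such a product is born either after time $0$ or in the closure of the first sub-block. Since $B_j$ has length less than $2^jL$, and the families started in $B_J$ contribute at most $cL|b|$,
\[
\E_\omega|X^*(0)|\le cL|b|+C_2L|b|\sum_{j>J}(2qm^2)^j<\infty.
\]
Lemma \ref{lem:loynes} now gives (c).
\end{proof}

Thus every network with $A_0$ Hurwitz stable and $\Adf$ not Hurwitz stable is a counterexample to the conjecture for correlated delays. If the delays are instead drawn independently from the law of $\tau^L(0)$, the counts diverge by Theorem \ref{th:main}. Ergodicity is therefore not determined by the marginal distributions of the delays.

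\begin{example}[Sharpness of the tail conditions]\label{ex:sharp}
Consider the autocatalytic network
\[
\emptyset\xrightarrow{\ \lambda\ }\X{1},\qquad \X{1}\xrightarrow{\ \gamma\ }\emptyset,\qquad \X{1}\xrightarrow{\ \eta\ }\X{1}+\X{1},
\]
in which only the new copy in the last reaction is delayed. The delay-free network is open and irreducible, with $A_0=-\gamma$ and $\Adf=\eta-\gamma$. It is not ergodic when $\eta\ge\gamma$, whereas the network with delay $\tau^L$ is ergodic for large $L$.

Let $\eta=\gamma$, so that Theorem \ref{th:nested} applies with $v=1$. On $(-\infty,0]$, the function $\beta$ is the indicator of the heads of the blocks $B_j$. Hence $\Lambda(T)\ge L(\log_2(T/L)-J-1)$, and the integral converges if $\gamma L>\log2$. Conversely, whenever $B_{j-1}$ is the second sub-block of $B_j$, the first sub-block contributes at least $(2^{j-1}-1)Le^{-\gamma Lj}$ to the integral. This happens infinitely often, so
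\[
\text{the delayed network is ergodic}\quad\Longleftrightarrow\quad\gamma L>\log2.
\]
By \eqref{eq:tail}, $\kappa\le L/\log2$. Taking $L$ slightly above $(\log2)/\gamma$ shows that the constant $1$ in Corollary \ref{cor:kappa} cannot be increased. Taking $L=\varepsilon/2$ and $\gamma$ large shows that the condition $t\bar F_k(t)\to0$ in Theorem \ref{th:main} cannot be replaced by $t\bar F_k(t)\le\varepsilon$, however small $\varepsilon>0$ is.
\end{example}

\begin{example}[A critically loaded stack]
Stabilization also occurs for a delay that was not designed for it. Let $W$ be a two-sided continuous-time simple symmetric random walk, viewed as the height of a stack, and take its increments as the environment. The delay $\tau(t)=\inf\{s>0:W(t+s)<W(t)\}$ is stationary and nested. Here $\Lambda(T)$ is the time that $W(-\,\cdot)$ spends at its running minimum during $[0,T]$. Each new minimum contributes an independent exponential holding time. Almost surely there are at least $T^{1/3}$ new minima for all large $T$, by the reflection principle and the Borel--Cantelli lemma along powers of two. The integral in Theorem \ref{th:nested} converges, so this delay makes the network of Example \ref{ex:sharp} ergodic for every $\eta=\gamma>0$.
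\end{example}

\begin{remark}
In a stabilized network, the surplus of molecules accumulates in the delay lines. Since delays only postpone deaths, the number of families with a present or pending molecule is at least its delay-free value, which tends to infinity in probability. Requiring the number of pending molecules to be tight as well would not rescue the conjecture. In the stable network $\emptyset\to\X{1}\to\emptyset$ with an independent birth delay of infinite mean, this number is Poisson with mean $\lambda\int_0^t\bar F(s)\,ds\to\infty$.
\end{remark}

\section{Concluding statements}\label{sec:conc}

For unimolecular networks in which every species can be produced, two matrices describe the effect of stationary delays. The network is ergodic for all such delays if and only if $\Adf$ is Hurwitz stable, and for some such delays if and only if $A_0$ is Hurwitz stable. The equivalence that Briat and Khammash proved for phase-type delays extends, for ergodicity, to all independent delays, all order-preserving delays and all delays with tails $o(1/t)$. It can fail for correlated delays with tails $O(1/t)$.

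Several questions remain open. The constant in Corollary \ref{cor:kappa} is optimal for the marginally stable network of Example \ref{ex:sharp}. For a strictly unstable network with $A_0$ Hurwitz stable, our results show only that the infimum of the values of $\kappa$ allowing stabilization is positive and finite. We have also not treated bimolecular reactions, or delays that depend on the state of the network. In both cases the families interact, and the branching representation is lost.

\end{document}
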